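# Hardness of the Parsimonious Loss of Heterozygosity Problem with Constant Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for a cheapest explanation of the Mendelian inconsistencies in a set of genotyped families by shared deletions and genotyping errors. It is a clique partition problem on *LOH graphs*, also known as *max point-tolerance graphs*. Catanzaro, Labbé and Halldórsson proved it $\mathcal{NP}$-hard when cliques are priced by a polymatroid rank function that is part of the input. In this article we show that constant costs suffice. Specifically, fix any rationals $0<c_1\le c_2$, and charge $c_1$ for an error and $c_2$ for a deletion. We prove that the PLOHP is then $\mathcal{NP}$-hard to approximate within $1+\varepsilon$, for an absolute constant $\varepsilon>0$, and W[1]-hard when parameterized by the cost of the solution. The case $c_1=c_2$ settles the open question of the complexity of minimum clique cover in max point-tolerance graphs. We also show that ratio 2 is attainable in polynomial time for all these costs.

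**Index Terms**—clique partitioning, max point-tolerance graphs, loss of heterozygosity, hardness of approximation, parameterized complexity, rectangle piercing.

## 1 Introduction

A *deletion* removes a stretch of DNA from one copy of a chromosome, and recurrent deletions have been linked to diseases such as schizophrenia [1]. Genotyping arrays report a site inside a deletion as homozygous. If the parents of the carrier are genotyped too, this *Loss of Heterozygosity* (LOH) may show up as a violation of Mendelian inheritance [2]. A single violation may equally well be a genotyping error, whereas many compatible violations in one region suggest a deletion. Halldórsson *et al.* [3] therefore proposed to charge one constant for each deletion and another for each error, and to look for a cheapest explanation of the data. This is the *Parsimonious Loss of Heterozygosity Problem* (PLOHP).

Catanzaro, Labbé and Halldórsson [4] studied the PLOHP with general costs, as a clique partition problem on *LOH graphs*. Their Proposition 3 states that it is $\mathcal{NP}$-complete for polymatroidal costs. The proof observes that interval graphs are LOH graphs and invokes a theorem of Gijswijt, Jost and Queyranne [5]. The hardness thus comes from a cost function supplied with the instance, and the argument does not apply to the constant costs of [3]. Exact algorithms based on integer programming are given in [4], [6].

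LOH graphs were later investigated by Catanzaro *et al.* [7] under the name of *max point-tolerance graphs*, and the complexity of their unweighted clique cover problem was left unresolved there. That problem is equivalent to piercing axis-parallel rectangles that touch a diagonal line from one side, and it has a 2-approximation [7], [8], [9]. For the larger family of all rectangles that meet a diagonal line, piercing is $\mathcal{NP}$-complete [10].

In this article we strengthen the hardness theorem of [4] in two respects. First, we replace the polymatroidal cost by any fixed constants $0<c_1\le c_2$ for errors and deletions. The problem remains $\mathcal{NP}$-complete and is W[1]-hard (Proposition 4), which answers the question of [7]. Second, and this is our main result, we prove that for each of these costs there is no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$ (Proposition 8). Both results come from one reduction. We complement them by extending the known ratio 2 from the unweighted case to all these costs (Proposition 9).

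## 2 Notation and problem formulation

We write $[q]=\{1,\dots,q\}$ and compare vectors componentwise unless stated otherwise.

Following [3], [4], a trio (two parents and a child) is encoded by a string over $\{0,1,X\}$. The symbols $0$, $1$ and $X$ mark the sites that allow, exclude and give evidence of a LOH, respectively. An $X$ at position $x$ determines a *pointed interval* $(l,x,r)$, where $[l,r]$ is the maximal run of positions around $x$ that contains no $1$. Conversely, every list of positive integer triples $l\le x\le r$ arises in this way. It suffices to use one string per triple, with $X$ at $x$, $0$ on the rest of $[l,r]$, and $1$ elsewhere. We therefore describe instances as lists of pointed intervals.

### 2.1 The LOH graph

The *LOH graph* $G$ of an instance has a vertex for each pointed interval $v=(l_v,x_v,r_v)$. Two vertices $u,v$ are adjacent when $x_u\in[l_v,r_v]$ and $x_v\in[l_u,r_u]$. Throughout the article, $0<c_1\le c_2$ are fixed rationals, and a nonempty clique $C$ costs

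$$f(C)=\begin{cases}c_1&\text{if }|C|=1,\\ c_2&\text{if }|C|\ge2.\end{cases}\tag{1}$$

**Problem.** The PLOHP with constant costs. *Given a list of pointed intervals, partition the vertices of its LOH graph $G$ into cliques of minimum total cost under* (1).

We denote the minimum by $\mathrm{opt}(G)$, and the least number of cliques in a partition by $\theta(G)$. The costs $f_\alpha$ of [4] have the form (1), and $c_1=c_2=1$ gives $\mathrm{opt}(G)=\theta(G)$.

A *segment* is an integer interval $[a,b]$. It *serves* $(l,x,r)$ if

$$l\le a\le x\le b\le r.$$

A *cover* is a set of segments that together serve all the vertices.

**Proposition 1.** *Let $G$ be a LOH graph. Then $\theta(G)$ is the minimum size of a cover. Moreover, if $G'$ is obtained by taking $\mu=\lceil c_2/c_1\rceil+1$ copies of each pointed interval, then $\mathrm{opt}(G')=c_2\,\theta(G)$.*

*Proof:* The vertices served by one segment form a clique, and a clique $C$ is served by $[\min_{v\in C}x_v,\max_{v\in C}x_v]$. This proves the first claim.

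Keeping all copies of a vertex together gives $\mathrm{opt}(G')\le c_2\theta(G)$. Conversely, consider a clique partition of $G'$ with $k$ cliques of size at least two. Let $k'$ be the number of vertices of $G$ whose copies are all singletons. Then $\theta(G)\le k+k'$, and the partition costs at least $c_2k+\mu c_1k'\ge c_2\theta(G)$. □

A segment $[a,b]$ serves $(l,x,r)$ exactly when the point $(a,b)$ lies in the rectangle $[l,x]\times[x,r]$. This is the known equivalence with the piercing problem of [8].

### 2.2 Constraint systems

A *constraint system* $\Phi$ consists of variables $1,\dots,n$, a domain $[N]$, and $m$ constraints $e=(i,j,S_e)$ with $S_e\subseteq[N]^2$. An assignment $y$ satisfies $e$ if $(y_i,y_j)\in S_e$. We allow $i=j$, and we assume that every variable occurs in some constraint, so $n\le2m$.

The system is *$d$-monotone* if its constraints are given in $d$ classes such that two distinct constraints of one class, on $(i,j)$ and $(i',j')$, always satisfy

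$$(i-i')(j-j')>0.$$

A variable then occurs in at most $2d$ constraints. Every system is $m$-monotone, with one constraint per class.

## 3 The complexity of the PLOHP

In this section we transform a $d$-monotone system $\Phi$ into a LOH graph $G_\Phi$. The value of a variable will be the position at which two segments meet. Long segments carry an upper bound on this value to the left and a lower bound to the right, where the constraints are checked. Enforcing an equality through opposite inequalities is a familiar device in geometric reductions (see, e.g., [11]).

### 3.1 The construction

*Splitting the constraints.* For each constraint $e=(i,j,S_e)$ introduce a new variable $z_e$, and list $S_e$ in decreasing lexicographic order. Put $M=N^2$ and

$$T_e=\{(s,s',t): (s,s')\text{ is the }t\text{-th pair of }S_e\}\subseteq[M]^3.$$

No two distinct members of $T_e$ are comparable, since increasing the pair decreases its rank.

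For $y\in[M]^3$ let $\bar y=(M+1,M+1,M+1)-y$, and let $\bar T_e=\{\bar y:y\in T_e\}$. For $T\subseteq[M]^3$ let $T^{\downarrow}$ be the set of triples in $[M]^3$ that are at most some member of $T$. Then

$$y\in T_e\iff y\in T_e^{\downarrow}\ \text{ and }\ \bar y\in\bar T_e^{\downarrow}.\tag{2}$$

Indeed, the right-hand side places $y$ between two members of $T_e$, which must coincide.

Order the constraints class by class, and within a class by their first variable. Append the variables $z_e$, in this order, to the old variables. The constraint $e$ has three *occurrences* $(e,1),(e,2),(e,3)$, which belong to the variables $i,j,z_e$, respectively. The *type* of $(e,s)$ is the pair formed by the class of $e$ and by $s$. There are at most $3d$ types. Two occurrences of one type have distinct constraints and distinct variables, and these come in the same order.

*Zones and slots.* A *zone* is a run of $M+2$ consecutive positions. A *right zone* is numbered $R[0]<\dots<R[M+1]$. A *left zone* is numbered in the opposite direction, $L[M+1]<\dots<L[0]$.

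A *slot* $\kappa$ consists of a left zone $L_\kappa$ and a right zone $R_\kappa$ further to the right. A segment *fits* $\kappa$ if it equals $[L_\kappa[\lambda],R_\kappa[\rho]]$ with $\lambda,\rho\in[M]$. We then call $\lambda=\lambda(\kappa)$ and $\rho=\rho(\kappa)$ its *reaches*.

*Gadgets.* The line is divided into disjoint runs of positions called *gadgets*. From left to right they are:

1) a *left checker* for each constraint, in decreasing order of the constraints;
2) a *selector* for each old or new variable, in increasing order of the variables;
3) a *right checker* for each constraint, in decreasing order of the constraints.

Each occurrence $o$ has two slots called *wires*. The left wire $o^-$ runs from the left checker of its constraint to the selector of its variable. The right wire $o^+$ runs from that selector to the right checker. In addition, each gadget has two *local* slots, whose zones all lie inside it.

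Consider a variable with occurrences $o_1,\dots,o_q$, and denote the local slots of its selector by $o_0^-$ and $o_0^+$. The zones of the selector are, from left to right,

$$L_{o_0^-},\ R_{o_q^-},\dots,R_{o_1^-},\ R_{o_0^-},\ L_{o_0^+},\ L_{o_1^+},\dots,L_{o_q^+},\ R_{o_0^+}.$$

The two middle zones overlap, in such a way that

$$R_{o_0^-}[t]=L_{o_0^+}[M+2-t]\qquad(1\le t\le M+1).\tag{3}$$

These are the only overlaps in the construction. In particular, all left zones are pairwise disjoint, and so are all right zones.

In the left checker of $e$, write $w_s=(e,s)^-$ and denote the local slots by $u,u'$. Its zones are, from left to right,

$$L_{w_1},\ L_u,\ L_{w_2},\ L_{u'},\ L_{w_3},\ R_u,\ R_{u'}.$$

The right checker is the mirror image. It has its own local slots $u,u'$, the wires $w_s=(e,s)^+$, and the zones

$$L_{u'},\ L_u,\ R_{w_3},\ R_{u'},\ R_{w_2},\ R_u,\ R_{w_1}.$$

*Vertices.* Every slot $\kappa$ contributes two pointed intervals, its *left anchor* and its *right anchor*:

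$$(L_\kappa[M],\,L_\kappa[1],\,R_\kappa[M])\qquad\text{and}\qquad(L_\kappa[M],\,R_\kappa[1],\,R_\kappa[M]).$$

The remaining vertices are the *demands* of the gadgets, listed in Table 1. There $1$ and $\ell$ are the first and last positions of the line, $t$ ranges over $[M]$, $j$ over $[q]$, and $(t_1,t_2,t_3)$ over $[M]^3\setminus T_e^{\downarrow}$.

| | Demand $(l,x,r)$ | Condition for being served |
|---|---|---|
| S1 | $(L_{o_0^-}[M],\ R_{o_0^-}[t],\ R_{o_0^+}[M])$ | $\rho(o_0^-)\ge t$ or $\lambda(o_0^+)\ge M+2-t$ |
| S2 | $(L_{o_{j-1}^+}[t-1],\ L_{o_j^+}[t],\ \ell)$ | $\lambda(o_{j-1}^+)<t$ or $\lambda(o_j^+)\ge t$ |
| S3 | $(1,\ R_{o_j^-}[t],\ R_{o_{j-1}^-}[t-1])$ | $\rho(o_{j-1}^-)<t$ or $\rho(o_j^-)\ge t$ |
| C1 | $(L_{w_1}[M],\ L_u[t],\ R_{w_1}[t-1])$ | $\rho(w_1)<t$ or $\lambda(u)\ge t$ |
| C2 | $(L_{u'}[M+1-t],\ L_{w_3}[1],\ R_{w_3}[t-1])$ | $\rho(w_3)<t$ or $M+1-\lambda(u')\ge t$ |
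| C3 | $(L_u[t_1-1],\ L_{u'}[M+2-t_3],\ R_{w_2}[t_2-1])$ | $\lambda(u)<t_1$ or $\rho(w_2)<t_2$ or $M+1-\lambda(u')<t_3$ |

TABLE 1. The demands of a selector (S1–S3) and of a left checker (C1–C3). The last column is established in Proposition 2.

The demands of a right checker are the mirror images of C1–C3, with $\bar T_e$ in place of $T_e$. To mirror a demand, reverse its three entries and exchange the letters $L$ and $R$.

This completes $G_\Phi$. It has $O(mM^3)$ vertices on $O(mM)$ positions, and the number of slots is

$$K=2(n+m)+10m\le16m.\tag{4}$$

### 3.2 Analysis of the gadgets

For every demand $(l,x,r)$ of a gadget, $[l,x]$ or $[x,r]$ lies inside that gadget. Hence *any segment that serves a demand has an endpoint in the gadget of that demand.* This allows us to examine the gadgets one at a time.

**Proposition 2.** *Fix a gadget, and choose one fitting segment for each slot that has a zone in it. These segments serve all demands of the gadget if and only if the following conditions hold. For a selector,*

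$$\rho(o_0^-)+\lambda(o_0^+)\ge M+1,\qquad \rho(o_0^-)\le\dots\le\rho(o_q^-),\qquad \lambda(o_0^+)\le\dots\le\lambda(o_q^+).\tag{5}$$

*For the left checker of $e$,*

$$(\rho(w_1),\rho(w_2),\rho(w_3))\le(\lambda(u),\,\rho(w_2),\,M+1-\lambda(u'))\in T_e^{\downarrow}.\tag{6}$$

*For the right checker of $e$,*

$$(\lambda(w_1),\lambda(w_2),\lambda(w_3))\le(\rho(u),\,\lambda(w_2),\,M+1-\rho(u'))\in \bar T_e^{\downarrow}.\tag{7}$$

*Proof:* We first verify the last column of Table 1. A segment $[a,b]$ serves $(l,x,r)$ exactly when $a\in[l,x]$ and $b\in[x,r]$.

For S1 both endpoints must lie in the selector, so only the two local slots can serve. Both of their segments lie in $[l,r]$. By (3), they contain $x$ exactly under the stated conditions.

For S2 the only left zones that meet $[l,x]$ are those of $o_{j-1}^+$ and $o_j^+$. Both segments end in $[x,r]$. The first serves exactly when $a\ge l$, and the second exactly when $a\le x$. Row S3 is the mirror image.

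For C1, C2 and C3 the left zones that meet $[l,x]$ belong to $\{w_1,u\}$, $\{u',w_3\}$ and $\{u,w_2,u'\}$, respectively. In each case the wire starts in $[l,x]$ and ends beyond $x$, so it serves exactly when $b\le r$. The local segments end in $[x,r]$, because $r$ lies in a selector, so they serve exactly when $a\in[l,x]$. Expressing these inequalities through the reaches gives the table.

Now let the parameters vary. The demands S1 with $t\le\rho(o_0^-)$ are served. Among the others, if there are any, $t=\rho(o_0^-)+1$ is the most restrictive. This gives the first inequality of (5).

For $\xi,\eta\in[M]$, the statement "$\xi<t$ or $\eta\ge t$ for all $t\in[M]$" is equivalent to $\xi\le\eta$. Hence S2 and S3 give the rest of (5), while C1 and C2 give the inequality in (6).

The demands C3 are all served exactly when the second triple of (6) dominates no triple outside $T_e^{\downarrow}$. Since $T_e^\downarrow$ is closed downwards, this means that the triple belongs to it. Finally, (7) follows by symmetry. □

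### 3.3 From covers to assignments

The segments of an arbitrary cover need not fit the slots, and one surplus segment can displace many others. We bound this effect in terms of $d$. The bound uses the fact that the edges of a monotone matching become nested when one side is reversed, which is well known from the study of book embeddings [12], [13].

**Proposition 3.** *Let $\Phi$ be a $d$-monotone system. Then $\theta(G_\Phi)\ge K$, with equality if $\Phi$ is satisfiable. Moreover, some assignment violates at most $84d^2(\theta(G_\Phi)-K)$ constraints of $\Phi$.*

*Proof:* Suppose first that $y$ satisfies $\Phi$. Extend it to the variables $z_e$ so that the triple of each constraint $e$ lies in $T_e$. Choose the reaches as follows:

- in the selector of variable $i$, let $\rho(o_j^-)=y_i$ and $\lambda(o_j^+)=M+1-y_i$ for $0\le j\le q$;
- in a left checker, let $\lambda(u)=\rho(w_1)$ and $\lambda(u')=M+1-\rho(w_3)$;
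- in a right checker, let $\rho(u)=\lambda(w_1)$ and $\rho(u')=M+1-\lambda(w_3)$.

Set all other reaches to 1. A fitting segment serves both anchors of its slot, and (5)–(7) hold. We have thus found a cover of size $K$.

Now let $\Phi$ be arbitrary and take a minimum cover, of size $K+\Delta$. For each slot $\kappa$ choose in the cover a segment $\varphi(\kappa)$ that serves its left anchor and a segment $\psi(\kappa)$ that serves its right anchor. Then $\varphi(\kappa)$ starts in $L_\kappa$ and $\psi(\kappa)$ ends in $R_\kappa$. Both maps are therefore injective, and $\Delta\ge0$. Call $\kappa$ *good* if $\varphi(\kappa)=\psi(\kappa)$, and *bad* otherwise. The segment of a good slot fits it.

*There are few bad slots.* For distinct slots, draw an arc $\kappa\to\kappa'$ if $\psi(\kappa)=\varphi(\kappa')$. By injectivity, all in-degrees and out-degrees are at most one, and no arc meets a good slot. If $[a,b]$ is the segment that defines an arc $\kappa\to\kappa'$, then

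$$L_\kappa[M]\le a\in L_{\kappa'}\qquad\text{and}\qquad R_{\kappa'}[M]\ge b\in R_\kappa.\tag{8}$$

Thus both the left zone and the right zone move strictly to the right along an arc. In particular there is no cycle, and the bad slots split into maximal directed paths, possibly consisting of a single slot. If $\kappa$ ends such a path, then $\psi(\kappa)$ is one of the $\Delta$ segments outside the image of $\varphi$. So there are at most $\Delta$ paths.

Take two left wires whose occurrences have the same type. Their left zones and their right zones come in opposite orders, because the checkers were placed in decreasing order. Hence they cannot lie on one path. The same holds for right wires, so a path contains at most $6d$ wires.

If an arc $\kappa\to\kappa'$ joins two local slots, then by (8) the gadget of $\kappa'$ is not to the left of that of $\kappa$. Since $a\le b$, it is not to the right either. A gadget has only two local slots, so a path never contains three local slots in a row. A path therefore has at most $6d+2(6d+1)=18d+2$ slots, and at most $(18d+2)\Delta$ slots are bad.

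*Most gadgets work as intended.* Call a segment of the cover *stray* if it is not the segment of a good slot. There are at most $(18d+3)\Delta$ stray segments. Call a gadget *spoiled* if it contains an endpoint of a stray segment. At most $(36d+6)\Delta$ gadgets are spoiled.

If $\kappa$ is bad, then $\varphi(\kappa)$ and $\psi(\kappa)$ are stray. Hence every slot with a zone in an unspoiled gadget is good. Only the segments of these slots have an endpoint in the gadget, so they serve all its demands, and Proposition 2 applies.

For each variable $i$ with an unspoiled selector put $y_i=\rho(o_0^-)$. Consider a constraint $e=(i,j,S_e)$ such that its two checkers and the selectors of $i,j,z_e$ are unspoiled, and let $y^e=(y_i,y_j,y_{z_e})$. By (5) and (6) we have $y^e\in T_e^{\downarrow}$. By (5) and (7) we have $\overline{y^e}\in\bar T_e^{\downarrow}$. Then (2) gives $y^e\in T_e$, so $(y_i,y_j)\in S_e$.

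Assign the value 1 to every old variable whose value is still undefined or exceeds $N$. This does not affect the constraints just considered. Each gadget is involved in at most $2d$ constraints, so at most $2d(36d+6)\Delta\le84d^2\Delta$ constraints are violated. □

In particular, $\theta(G_\Phi)=K$ if and only if $\Phi$ is satisfiable, whatever the value of $d$. This yields the following proposition.

**Proposition 4.** *For all fixed rationals $0<c_1\le c_2$, deciding whether $\mathrm{opt}(G)\le c_2K$ is $\mathcal{NP}$-complete, and W[1]-hard with parameter $K$. Unless the Exponential Time Hypothesis fails, it cannot be done in time $g(K)\,|I|^{o(K/\log K)}$ for any function $g$, where $|I|$ is the size of the instance.*

*Proof:* Membership in $\mathcal{NP}$ is clear. Whether a graph has a clique of size $k$ is expressed by a system with $k$ variables and $\binom k2$ adjacency constraints. Propositions 1 and 3 reduce this question in polynomial time to the PLOHP, with $K\le16\binom k2$. The clique problem is $\mathcal{NP}$-complete and W[1]-complete [14], which proves the first two claims.

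Marx [15] proved that, under the Exponential Time Hypothesis, Partitioned Subgraph Isomorphism with $m$ pattern edges has no algorithm of running time $g(m)\,|I|^{o(m/\log m)}$. Such an instance is a constraint system with $m$ constraints, and $K=\Theta(m)$ by (4). □

For $c_2\le2c_1$, the cost (1), extended by $f(\emptyset)=0$, is a concave nondecreasing function of $|C|$. It is then polymatroidal, so Proposition 4 implies the hardness statement of [4, Proposition 3]. It is even value-polymatroidal, and for such costs the problem is polynomial on interval graphs [5], [4, Proposition 4]. That result therefore does not extend to LOH graphs unless $\mathcal P=\mathcal{NP}$.

## 4 The approximability of the PLOHP

Proposition 3 preserves a constant gap when $d$ is constant, even if the domain has polynomial size. We thus need a hard gap problem on monotone systems, which is provided by Proposition 7.

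We claim no novelty for this auxiliary step, and prove it to keep the article self-contained. It is assembled from standard tools: low-degree extension and proof composition [16], [17], multivariate encodings of univariate polynomials (see, e.g., [18]), and the use of expanders to keep copies of a variable consistent [19]. Related proof systems with a prescribed constraint graph were constructed by Dinur and Meir [20]. We rely on the following three published results.

**(F1)** *Gap 3-colouring* [21], a consequence of [16], [17]. There is $\gamma_0>0$ such that it is $\mathcal{NP}$-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic.

**(F2)** *The low-degree test* [22, Theorem 13]. There is an integer $c_0\ge3$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0D$, let $F:\mathbb F^k\to\mathbb F$, and let $P_{x,y}$, for $x,y\in\mathbb F^k$, be univariate polynomials of degree at most $D$. If

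$$\delta=\Pr_{x,y,t}[P_{x,y}(t)\ne F(x+ty)]\le 1/10,$$

then $F$ differs from some polynomial of total degree at most $D$ on at most a fraction $2\delta$ of the points. Consequently, the bound $10\delta$ holds for every value of $\delta$.

**(F3)** *Monotone expanders* [23] (see also [12]). There are constants $d_0$ and $0<\beta\le1$ such that, for every sufficiently large $q$, one can construct in time polynomial in $q$ a family of $d_0$ strictly increasing partial maps from $[q]$ to $[q]$ with the following property. For every $S\subseteq[q]$ with $|S|\le q/2$, the union of the images of $S$ has at least $(1+\beta)|S|$ elements.

### 4.1 A test that uses only translations

Let $H=(W,E)$ be an instance of (F1). By taking disjoint copies we may assume that $H$ is large. Let $h$ be the least integer with $h^h\ge|W|$, and let $p$ be a prime with $c_0h^2\le p\le2c_0h^2$. Note that $p^{O(h)}$ is polynomial in $|W|$. Put $\mathbb F=\mathbb F_p$ and $U=\mathbb F^{h+1}$, and identify the vertices of $H$ with distinct vectors of $\{1\}\times\{0,\dots,h-1\}^h\subseteq U$.

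We write $\mathrm{co}_D(P)$ for the coefficient of $\tau^D$ in a polynomial $P(\tau)$. If $g$ has total degree at most $D$ and $g^*$ is its homogeneous part of degree $D$, then

$$\mathrm{co}_D\big(g(x+\tau y)\big)=g^*(y)\qquad\text{for all }x,y\in U.\tag{9}$$

So $g^*(y)$ can be read from any line of direction $y$. The next proposition is a robust form of this identity.

**Proposition 5.** *Let $1\le D\le h^2$, let $F:U\to\mathbb F$, and let $g$ be a polynomial of total degree at most $D$ that agrees with $F$ on as many points as possible. Let $\xi,x,t$ be independent random variables with finite ranges, with $x$ uniform in $U$ and $t$ uniform in $\mathbb F$. For $i=0,1,2$, let $y_i\in U$ be determined by $\xi$, and let $P_i$ be a polynomial of degree at most $D$ determined by $(\xi,x)$. Suppose that $y_0$ is uniform in $U$ and that $\Pr[P_i(t)\ne F(x+ty_i)]\le\delta$ for each $i$. Then*

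$$\Pr[\mathrm{co}_D(P_i)\ne g^*(y_i)]\le22\delta\qquad(i=0,1,2).$$

*Proof:* For each pair $(x,y)$, consider the polynomials $P_0$ that arise with this $x$ and with $y_0=y$, and select one that agrees with $F(x+ty)$ for the most values of $t$. The selected family has error at most $\delta$. By (F2), $F$ and $g$ differ on at most a fraction $10\delta$ of $U$.

Since $x+ty_i$ is uniform, $\Pr[P_i(t)\ne g(x+ty_i)]\le11\delta$. Distinct polynomials of degree at most $D$ differ on more than half of $\mathbb F$. Hence $P_i(\tau)=g(x+\tau y_i)$ identically with probability at least $1-22\delta$, and (9) applies. □

The test draws the following independently and uniformly:

- a point $(x,x')\in U^2$;
- a seed $\sigma_1$, consisting of a vector $y_0\in U$ and an edge of $H$, whose ends we call $y_1,y_2$ in a fixed order;
- a seed $\sigma_2=(t,y_0')\in\mathbb F\times U$;
- a seed $\sigma_3=t'\in\mathbb F$.

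Put $y_1'=(1,t,\dots,t^h)$ and $y_2'=(0,\dots,0,1)$. The test reads *tables* of field elements $A(x,x')$ and $B_j(\sigma_1;x,x')$, and of univariate polynomials $C_{j,i}(\sigma_1,\sigma_2;x,x')$ of degree at most $h$, where $i,j\in\{0,1,2\}$. Abbreviating the last entries by $C_{j,i}$, it accepts if

$$C_{j,i}(t')=B_j(\sigma_1;x,\,x'+t'y_i')\quad\text{for all }i,j,\tag{10a}$$

$$\mathrm{co}_h(C_{j,1})=A(x+ty_j,\,x')\quad\text{for all }j,\tag{10b}$$

$$\mathrm{co}_h(C_{1,2})\text{ and }\mathrm{co}_h(C_{2,2})\text{ are distinct elements of }\{0,1,2\}.\tag{10c}$$

We need two observations about a homogeneous polynomial $Q(X_0,\dots,X_h)$ of degree $h$, the zero polynomial included. First, $P(\tau)=Q(1,\tau,\dots,\tau^h)$ has degree at most $h^2$. Only the monomial $X_h^h$ contributes to $\tau^{h^2}$, so

$$P(t)=Q(y_1')\qquad\text{and}\qquad\mathrm{co}_{h^2}(P)=Q(y_2').\tag{11}$$

Second, every $P$ of degree at most $h^2$ arises from some such $Q$, because every integer from $0$ to $h^2$ is a sum of $h$ integers from $\{0,\dots,h\}$.

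**Proposition 6.** *If $H$ is 3-colourable, some tables make the test always accept. If every 3-colouring of $H$ leaves at least a fraction $\gamma_0$ of the edges monochromatic, then all tables are rejected with probability at least $\delta_0=\gamma_0/3081$.*

*Proof:* Given a proper colouring with colours $0,1,2$, interpolate it on $\{0,\dots,h-1\}^h$ by a polynomial of degree less than $h$ in each variable. Homogenizing with the first coordinate gives a homogeneous polynomial $g$ of degree $h^2$ on $U$ that takes each vertex to its colour.

Put $A(x,x')=g(x)$. For each $\sigma_1,x,j$ choose a homogeneous $Q_j$ of degree $h$ with $Q_j(1,\tau,\dots,\tau^h)=g(x+\tau y_j)$, and put

$$B_j(\sigma_1;x,x')=Q_j(x'),\qquad C_{j,i}(\tau)=Q_j(x'+\tau y_i').$$

Then (10a) holds. By (9) and (11), $\mathrm{co}_h(C_{j,1})=g(x+ty_j)$ and $\mathrm{co}_h(C_{j,2})=g(y_j)$. So (10b) and (10c) hold as well.

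Conversely, suppose that some tables are rejected with probability $\delta$. For each $\sigma_1,x,j$, take a polynomial of total degree at most $h$ closest to $B_j(\sigma_1;x,\cdot)$, and let $Q_j$ be its homogeneous part of degree $h$.

For fixed $(\sigma_1,x)$, apply Proposition 5 to this function, with $D=h$, $\xi=\sigma_2$, the point $x'$, the parameter $t'$, the directions $y_i'$ and the polynomials $C_{j,i}$. By (10a), the errors are at most the conditional probability of rejection. Averaging over $(\sigma_1,x)$ gives

$$\Pr[\mathrm{co}_h(C_{j,i})\ne Q_j(y_i')]\le22\delta\qquad\text{for all }i,j.\tag{12}$$

Let $P_j(\tau)=Q_j(1,\tau,\dots,\tau^h)$. This polynomial is determined by $(\sigma_1,x)$. By (10b), (11) and (12),

$$\Pr[P_j(t)\ne A(x+ty_j,x')]\le23\delta\qquad(j=0,1,2).$$

Similarly, by (10c), with probability at least $1-45\delta$ the coefficients $\mathrm{co}_{h^2}(P_1)$ and $\mathrm{co}_{h^2}(P_2)$ are distinct elements of $\{0,1,2\}$. This last event depends only on $(\sigma_1,x)$.

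Fix a value of $x'$ for which the three displayed probabilities, conditioned on $x'$, sum to at most $69\delta$. Apply Proposition 5 again, with $F=A(\cdot,x')$, $D=h^2$ and $\xi=\sigma_1$. We obtain a single polynomial $g^*$ such that

$$\Pr[\mathrm{co}_{h^2}(P_j)\ne g^*(y_j)]\le1518\delta\qquad(j=1,2).$$

Colour each vertex $v$ by $g^*(v)$ if this value lies in $\{0,1,2\}$, and by $0$ otherwise. At most a fraction $(45+2\cdot1518)\delta=3081\delta$ of the edges is monochromatic, so $\delta\ge\delta_0$. □

### 4.2 From the test to a monotone system

Translations of $\mathbb F^k$ need not preserve the lexicographic order, but translations of $\mathbb Z^k$ do. We therefore run the test in every window of a large integer box.

**Proposition 7.** *There are absolute constants $d$ and $\gamma>0$ such that it is $\mathcal{NP}$-hard to distinguish satisfiable $d$-monotone systems from $d$-monotone systems in which every assignment violates at least a fraction $\gamma$ of the constraints. The domain is part of the input and has polynomial size.*

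*Proof:* Let $k=2h+2$, so that $U^2=\mathbb F^k$, and write $\sigma=(\sigma_1,\sigma_2,\sigma_3)$. A *label* is a tuple $(A,(B_j),(C_{j,i}))$ of four field elements and nine polynomials of degree at most $h$. The labels form our domain, which has size $p^{O(h)}$.

Tables assign a label to each pair $(\sigma,w)$ with $w\in\mathbb F^k$. Let $s_1(\sigma),\dots,s_7(\sigma)$ be the three vectors $(0,t'y_i')$, the three vectors $(ty_j,0)$ and the zero vector. By (10), the test at $(\sigma,w)$ is a conjunction of seven binary relations $\Pi_r(\sigma)$, $r\in[7]$. The relation $\Pi_r(\sigma)$ is imposed on the labels of $(\sigma,w)$ and $(\sigma,w+s_r(\sigma))$.

*The system.* Identify $\mathbb F^k$ with $Y=\{0,\dots,p-1\}^k$, and let $Z=\{0,\dots,2kp-1\}^k$. The set $\Omega$ of variables consists of all tuples

$$(\sigma,u,z)=(\sigma_1,\ \sigma_2,\ (\sigma_3,u),\ z),\qquad u\in Y,\ z\in Z.$$

It has polynomial size. We call $\sigma_1$, $\sigma_2$ and $(\sigma_3,u)$ the three *seed coordinates*. Order the range of each of them arbitrarily, order $Z$ lexicographically, and then order $\Omega$ lexicographically. There are two kinds of constraints.

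1) *Test constraints.* For $r\in[7]$ and each variable $(\sigma,u,z)$, put
$$z'=z-u+\big((u+s_r(\sigma))\bmod p\big).$$
If $z'\in Z$, impose $\Pi_r(\sigma)$ on $(\sigma,u,z)$ and $(\sigma,u,z')$.

2) *Consistency constraints.* For $c\in[3]$, take the maps of (F3) on the range of the $c$-th seed coordinate. Whenever one variable is obtained from another by applying one of these maps to that coordinate, require their labels to agree in $A$ if $c=1$, in $A$ and $B$ if $c=2$, and entirely if $c=3$.

For fixed $r$, the test constraints keep $(\sigma,u)$ and translate $z$ by a vector that depends only on $(\sigma,u)$. This preserves the order of $\Omega$. So does the application of a strictly increasing partial map to a single coordinate. The system is therefore $d$-monotone with $d=7+3d_0$, and it has at most $d|\Omega|$ constraints. Every variable occurs in the test constraint of the zero vector.

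If some tables are always accepted, give $(\sigma,u,z)$ the label of $(\sigma,z\bmod p)$. This satisfies every constraint. Assume from now on that all tables are rejected with probability at least $\delta_0$. Consider an assignment that violates $V_0$ test constraints and $V_c$ consistency constraints of coordinate $c$, and put $V=V_0+V_1+V_2+V_3$.

*Correcting the assignment.* Let $F$ be any function on $[q]$. Suppose that $F(a)\ne F(\pi(a))$ for exactly $\nu$ pairs consisting of a map $\pi$ of (F3) and a point $a$ in its domain. Every level set $S$ of $F$, except a largest one, has size at most $q/2$, and so contributes at least $\beta|S|$ such pairs with $a\in S$. Thus at most $\nu/\beta$ points lie outside a largest level set. For independent uniform $a,a'\in[q]$ it follows that

$$\Pr[F(a)\ne F(a')]\le\frac{2\nu}{\beta q}.\tag{13}$$

Choose independent uniform reference values for the three seed coordinates. Starting from a variable $\omega$, replace its third, second and first seed coordinates by the reference values, in this order. Define the *corrected label* of $\omega$ by reading $C$ after one replacement, $B$ after two, and $A$ after all three. In the corrected assignment, $A$ depends only on $z$, $B$ only on $(\sigma_1,z)$, and $C$ only on $(\sigma_1,\sigma_2,z)$.

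If $\omega$ is uniform, each replacement resamples one coordinate of a uniform variable. By (13), averaged over the other coordinates, the replacement of coordinate $c$ changes the components checked by that coordinate with probability at most $2V_c/(\beta|\Omega|)$. If none of these three events occurs, the corrected label of $\omega$ is its original label.

Hence some choice of reference values changes at most $2(V_1+V_2+V_3)/\beta$ labels. A variable occurs in at most 14 test constraints, so the corrected assignment violates at most $28V/\beta$ test constraints.

*Counting windows.* The number of integer vectors $z_0$ with $z_0+Y\subseteq Z$ is

$$(2kp-p+1)^k\ge\Big(1-\frac1{2k}\Big)^k|Z|\ge\frac{|Z|}2.$$

For such a $z_0$, give $(\sigma,u)$ the corrected label of $(\sigma,u,z_0+u)$. By the dependencies noted above, this defines tables for the test. Corrected labels do not depend on the third seed coordinate, so the seven test constraints with first variable $(\sigma,u,z_0+u)$ express exactly the test at $(\sigma,u)$.

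For at least a fraction $\delta_0$ of the pairs $(\sigma,u)$, one of these constraints is therefore violated. Distinct triples $(z_0,\sigma,u)$ give distinct first variables, so

$$\frac{28V}{\beta}\ge\frac{\delta_0|\Omega|}{2}.$$

The claim now follows from (F1) and Proposition 6, with $\gamma=\beta\delta_0/(56d)$. □

### 4.3 Bounds on the approximation ratio

We can now prove the main result.

**Proposition 8.** *There is an absolute constant $\varepsilon>0$ such that, for all fixed rationals $0<c_1\le c_2$, it is $\mathcal{NP}$-hard to approximate the PLOHP with cost* (1) *within a factor $1+\varepsilon$. The same holds for minimum clique cover in max point-tolerance graphs, even when a representation is given, and for piercing axis-parallel rectangles that touch a diagonal line from one side.*

*Proof:* Let $\Phi$ be a system from Proposition 7. If it is satisfiable, then $\theta(G_\Phi)=K$. Otherwise Proposition 3 and (4) give

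$$\theta(G_\Phi)-K\ge\frac{\gamma m}{84d^2}\ge\frac{\gamma K}{1344d^2}.$$

Any positive $\varepsilon<\gamma/(1344d^2)$ therefore works for $\theta$, and hence for the clique cover and piercing problems. Proposition 1 transfers the same gap to $\mathrm{opt}$. □

In the other direction, the ratio 2 known for $c_1=c_2$ [7], [8], [9] extends to all the costs considered here.

**Proposition 9.** *For $0<c_1\le c_2$, the PLOHP with cost* (1) *has a polynomial-time 2-approximation algorithm.*

*Proof:* Let the *price* of a set of segments be $c_2$ per segment plus $c_1$ per unserved vertex. Since $c_1\le c_2$, any set of segments yields a clique partition that costs at most its price. Conversely, an optimal partition with $k$ cliques of size at least two yields $k$ segments of price at most $\mathrm{opt}(G)$.

Cut the line just before each left endpoint and just after each right endpoint of these $k$ segments. Their union splits into at most $2k$ disjoint pieces. If a segment serves $v$, then the piece containing $x_v$ lies within that segment and also serves $v$. Hence some set of pairwise disjoint segments has price at most $2\,\mathrm{opt}(G)$.

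A cheapest set of disjoint segments corresponds to a shortest path from $0$ to the last position in the following acyclic digraph. For each position $b$ there is an arc $b-1\to b$, whose length is $c_1$ times the number of vertices with $x_v=b$. For each segment $[a,b]$ there is an arc $a-1\to b$, whose length is $c_2$ plus $c_1$ times the number of vertices with $x_v\in[a,b]$ that it does not serve. □

## 5 Conclusion

In this article we showed that the difficulty of the PLOHP is already present in the structure of LOH graphs. For all fixed costs $0<c_1\le c_2$ the problem is $\mathcal{NP}$-complete and W[1]-hard, and it has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. This covers the constant-cost model of [3] and the unweighted clique cover problem of [7]. The constant $\varepsilon$ given by our proof is very small, and we have not tried to optimize it. Determining the best achievable ratio between $1+\varepsilon$ and $2$ remains open.
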